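\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{On short proofs of the tractability threshold for nonconvex sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target measures on~$\R^d$ whose potentials have bounded Hessians and are strongly convex outside a ball of radius~$R$ are considered. Chak proved that they can be sampled with polynomially many point evaluations if~$R\leq c\sqrt d$, and that exponentially many are needed if~$R\geq C\sqrt d$. Short proofs of both statements are given, with improved dependence on the condition number. Both rest on the fact that a density whose potential has an~$L$-Lipschitz gradient never exceeds~$(L/2\pi)^{d/2}$. Chak's chi-square estimate for flattened proposals and the lower bound under dissipativity are also recovered in full.
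\end{abstract}

\section{Introduction}
A common model for a multimodal target is a probability measure~$\mu(dx)=Z^{-1}e^{-U(x)}dx$ on~$\R^d$, with~$U\in C^2(\R^d)$ such that, for some~$L\geq m>0$ and~$R\geq0$,
\begin{equation}\label{set}
\nabla U(0)=0,\qquad |D^2U|\leq L\ \textrm{ on }\R^d,\qquad D^2U\geq mI_d\ \textrm{ on }\R^d\setminus B_R.
\end{equation}
Denote~$\kappa=L/m$. The guarantees of Ma, Chen, Jin, Flammarion and Jordan~\cite{Ma} for Langevin algorithms in this setting are exponential in~$LR^2$. Chak~\cite{Chak} showed that the transition from polynomial to exponential complexity in fact takes place when~$LR^2$ is of order~$d$. The main result of that work has two halves.
\begin{enumerate}[label=(\Roman*)]
\item\label{I} If~$7\sqrt LR(1+\kappa)^{3/2}\leq\sqrt{d-1}$, then integrals of bounded functions against~$\mu$ can be estimated with a number of point evaluations that is polynomial in all parameters~\cite[Corollary~2.7 and Section~4]{Chak}.
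\item\label{II} If~$\kappa$ is large enough and~$\sqrt LR\geq208\sqrt{d\ln(1+\kappa)}$, then exponentially many evaluations are needed~\cite[Theorem~3.3]{Chak}.
\end{enumerate}
There,~\ref{I} is proved by flattening~$U$, estimating a~$\chi^2$ divergence through a series expansion of radial integrals, establishing smoothness of the flattened potential, and analysing a ratio estimator fed by samplers for weakly logconcave measures. For~\ref{II}, two Gaussian potentials are glued together, and Gaussian concentration is combined with a packing bound on the sphere and a counting argument.

\subsection{Summary of results}
It is shown here that~\ref{I} holds under the weaker condition
\begin{equation}\label{cond}
7\sqrt LR(1+\kappa)\leq\sqrt d,
\end{equation}
with the following procedure.
\begin{enumerate}
\item Subtract from~$U$ an explicit radial function~$\Psi\geq0$, which is supported in a ball and makes~$U-\Psi$ strongly convex.
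\item Draw~$X$ approximately from the density proportional to~$e^{-(U-\Psi)}$.
\item Accept~$X$ with probability~$e^{-\Psi(X)}$, and otherwise draw again.
\end{enumerate}
A rejection requires~$X$ to fall in the support of~$\Psi$. This is exponentially unlikely, since the density of~$X$ is bounded and the support has small volume. The proof consists of Lemma~\ref{dens}, Proposition~\ref{env} and Theorem~\ref{upper}.

Statement~\ref{II} is proved in Theorem~\ref{lower} whenever~$\kappa\geq41$ and~$\sqrt LR\geq20\sqrt d$. The counterexample is a quadratic minus one bump, and the same bump is the test function. The density bound and Jensen's inequality show that the bump carries half of the mass. Hoeffding's inequality shows that it is hard to find.

Two further theorems of~\cite{Chak} are reproved, although neither is needed for~\ref{I} or~\ref{II}. These are the~$\chi^2$ estimate for the flattened proposal (Theorem~\ref{flat} below) and the lower bound under dissipativity (Theorem~\ref{diss}). No result of~\cite{Chak} is used. Apart from textbook inequalities, the only outside input is a standard guarantee for strongly logconcave targets~\cite{Dal}. A factor of order~$\kappa$ remains between the two conditions on~$\sqrt LR$.

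Several ingredients are borrowed. The use of a logconcave proposal that matches the tails of~$\mu$, together with the small volume of the remaining region, is the idea of~\cite{Chak}. A strongly convex bounded perturbation of~$U$ appears in~\cite[Lemma~1]{Ma}, where it serves to prove a log-Sobolev inequality; the small mass of the nonconvex region is also remarked on there. Lemma~\ref{dens} is folklore, and rejection sampling goes back to~\cite{vN}. Lower bounds are obtained from a hidden well in~\cite{Ma,LRG,Chak,HZ}. Comparison with a reference run over a random hidden direction is a standard argument, used for sampling in~\cite{ZS}. The conical potential in Section~\ref{sec:diss} is that of~\cite{Chak} with other constants. What is offered here is the explicit envelope and the short estimates that replace the longer computations.

Section~\ref{sec:div} compares~$\mu$ with the two proposals, Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:up} completes the proof of~\ref{I}.

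\paragraph*{Notation}
As in~\cite{Chak}, it is assumed that~$d\geq2$. Closed balls are written~$B_r(x)$, with~$B_r=B_r(0)$, and~$\lambda$ is the Lebesgue measure. For matrices,~$|\cdot|$ is the operator norm. Finally,~$\mu(\phi)=\int\phi\,d\mu$ and~$t_+=t\vee0$.

\section{Divergence estimates}\label{sec:div}
The next lemma drives both~\ref{I} and~\ref{II}.

\begin{lemma}\label{dens}
If~$f\in C^1(\R^d)$ has an~$L$-Lipschitz gradient, then for any~$x\in\R^d$ it holds that
\begin{equation*}
e^{-f(x)}\leq(L/2\pi)^{d/2}\int_{\R^d}e^{-f}.
\end{equation*}
\end{lemma}
\begin{proof}
Since~$f(x+y)\leq f(x)+\nabla f(x)\cdot y+L|y|^2/2$, integration in~$y$ gives~$\int e^{-f}\geq e^{-f(x)}e^{|\nabla f(x)|^2/(2L)}(2\pi/L)^{d/2}$.
\end{proof}

It will be paired with the volume bound
\begin{equation}\label{vol}
\lambda(B_r)=\frac{\pi^{d/2}r^d}{\Gamma(d/2+1)}\leq\frac1e\bigg(\frac{2\pi er^2}{d}\bigg)^{d/2}.
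\end{equation}
This is an equality for~$d=2$. For~$d\geq3$, it follows from Stirling's inequality~$\Gamma(t+1)\geq\sqrt{2\pi t}\,(t/e)^t$ and~$\sqrt{3\pi}>e$.

\subsection{A strongly logconcave envelope}
Let~$r=2R(1+\kappa)$ and define
\begin{equation}\label{Psi}
g(t)=\min\Big\{\Big(L+\frac m2\Big)t,\ \frac m2(r-t)_+\Big\},\qquad\Psi(x)=\int_{|x|}^\infty g(t)\,dt.
\end{equation}
The two expressions in the minimum cross at~$t=R$. The function~$\Psi$ is~$C^1$ and nonnegative, and it vanishes outside~$B_r$.

\begin{prop}\label{env}
Assume~\eqref{set}. The function~$V=U-\Psi$ is~$(m/2)$-strongly convex, has a~$(5L/2)$-Lipschitz gradient and is minimized at~$0$. If~\eqref{cond} holds, then the probability measure~$\nu\propto e^{-V}$ satisfies
\begin{equation}\label{acc}
1-\nu(e^{-\Psi})\leq\nu(B_r)\leq e^{-1}(3/4)^d.
\end{equation}
\end{prop}
\begin{proof}
Away from the spheres of radii~$R$ and~$r$, the Hessian of~$-\Psi$ has eigenvalues~$g'(|x|)$ and~$g(|x|)/|x|$. Both equal~$L+m/2$ inside~$B_R$, and both lie in~$[-m/2,L+m/2]$ outside. By~\eqref{set}, it follows that~$(m/2)I_d\leq D^2V\leq(5L/2)I_d$ away from the two spheres. A line meets these spheres in at most four points and~$\nabla V$ is continuous, so integration along segments gives the first two claims. The third follows from~$\nabla V(0)=0$.

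The first inequality in~\eqref{acc} holds because~$\Psi=0$ outside~$B_r$. By Lemma~\ref{dens},~\eqref{vol} and~\eqref{cond},
\begin{equation*}
\nu(B_r)\leq\bigg(\frac{5L}{4\pi}\bigg)^{d/2}\lambda(B_r)\leq\frac1e\bigg(\frac{10eLR^2(1+\kappa)^2}{d}\bigg)^{d/2}\leq\frac1e\bigg(\frac{10e}{49}\bigg)^{d/2},
\end{equation*}
and~$10e/49<9/16$.
\end{proof}

In particular,~$d\mu/d\nu=e^{-\Psi}/\nu(e^{-\Psi})<4/3$ under~\eqref{cond}.

\subsection{The flattened proposal}
This subsection is not used later. The proposal of~\cite{Chak} is proportional to~$e^{-T\circ U}$. Here~$c>0$,~$M\geq\min U$, and~$T$ is convex and nondecreasing, with~$T(y)=M+c$ for~$y\leq M$ and~$T(y)=y$ for~$y\geq M+2c$. By convexity,
\begin{equation}\label{T}
y\vee M\leq T(y)\leq(y\vee M)+c.
\end{equation}
The quantity to be bounded, which is one plus the~$\chi^2$ divergence of~$\mu$ from the proposal, is
\begin{equation*}
\rho=Z^{-2}\int_{\R^d}e^{-T\circ U}\int_{\R^d}e^{T\circ U-2U}.
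\end{equation*}

\begin{theorem}\label{flat}
Instead of~\eqref{set}, suppose that for some~$L\geq m>0$,~$c_U,\mathcal R\geq0$ and~$U_-\in\R$, it holds for all~$x$ that
\begin{equation}\label{H}
U(x)\geq U_-+\frac m2(|x|-\mathcal R)_+^2,\qquad Z^{-1}e^{-U(x)}\leq e^{c_U}(L/2\pi)^{d/2}.
\end{equation}
Let~$\bar R=\mathcal R+\sqrt{2(M-U_-)/m}$ and~$b=(L/2\pi)^{1/2}\lambda(B_{\bar R})^{1/d}$. Then
\begin{equation}\label{rho}
\rho\leq e^c\big(1+e^{2c_U}b^d(b+\sqrt\kappa)^d\big).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{flat} contains~\cite[Theorem~2.3]{Chak}, as follows.
\begin{enumerate}[label=(\roman*)]
\item The first case of that theorem assumes
\begin{equation*}
\tfrac m2(|x|-\mathcal R)_+^2\leq U(x)-\min U\leq c_U+\tfrac L2|x-x^*|^2
\end{equation*}
for some~$x^*$. Then~\eqref{H} holds with~$U_-=\min U$, since the right-hand inequality gives~$Z\geq e^{-\min U-c_U}(2\pi/L)^{d/2}$.

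The second case assumes~\eqref{set}. Then~\eqref{H} holds with~$c_U=0$,~$\mathcal R=R(1+\kappa)$ and~$U_-=U(0)-LR\mathcal R/2$. Indeed, the density bound is Lemma~\ref{dens}. Along any ray from~$0$, the slope of~$U$ at distance~$t$ is at least~$\max\{-Lt,\,m(t-\mathcal R)\}$, and integration gives the other bound. In both cases,~$\bar R$ is the radius used in~\cite{Chak}.
\item Let~$q=e\kappa L\bar R^2/(d-1)$. By~\eqref{vol},~$b^{2d-k}\kappa^{k/2}\leq e^{-1}q^{d-k/2}$ for~$1\leq k\leq d$. Expanding~\eqref{rho} and using~$\binom dk\leq2^{d-1}$ and~$1+t\leq2\vee2t$ gives
\begin{equation*}
\rho\leq(2e^c)\vee e^{c+2c_U}\bigg(\frac{(L\bar R^2)^d}{2^{d-1}\Gamma(d/2+1)^2}+\frac{2^d}{e}\sum_{k=1}^dq^{d-k/2}\bigg).
\end{equation*}
This is the bound of~\cite{Chak}, with its factors~$2+e^c$ and~$1+e^c$ both reduced to~$e^c$.
\item Assume~\eqref{set} and the condition in~\ref{I}, and let~$M=U(0)+LR^2/2$. Then~$\bar R\leq2R(1+\kappa)$, so that~$\kappa b^2\leq4e/49<1/4$ and~$\rho\leq2e^c$. For~$c=1$, this improves on the bound~$\rho\leq26$ of~\cite[Corollary~2.7]{Chak}.
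\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{flat}]
Let~$P=e^{c_U}(L/2\pi)^{d/2}$ and~$J=\int e^{-(U-M)_+}$. By~\eqref{T} and~\eqref{H},
\begin{equation*}
\int e^{-T\circ U}\leq Z\wedge(e^{-M}J),\qquad\int e^{T\circ U-2U}\leq e^c\big(Z+e^MZ^2P^2\lambda(U\leq M)\big),
\end{equation*}
so that~$\rho\leq e^c(1+P^2\lambda(U\leq M)J)$. By~\eqref{H}, the set~$\{U\leq M+t\}$ lies in the ball of radius~$\bar R+\sqrt{2t/m}$ for any~$t\geq0$. In particular,~$\lambda(U\leq M)\leq\lambda(B_{\bar R})$. Moreover,~$J=\int_0^\infty e^{-t}\lambda(U\leq M+t)\,dt$, so Minkowski's inequality in~$L^d(e^{-t}dt)$ gives
\begin{equation*}
J^{1/d}\leq\lambda(B_{\bar R})^{1/d}+\bigg(\int_0^\infty e^{-t}\lambda\big(B_{\sqrt{2t/m}}\big)dt\bigg)^{1/d}=\lambda(B_{\bar R})^{1/d}+\sqrt{2\pi/m}.
\end{equation*}
Substituting the last two bounds yields~\eqref{rho}.
\end{proof}

\section{Intractability}\label{sec:low}
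The model of computation is that of~\cite[Theorem~3.3]{Chak}. An algorithm evaluates~$(U,\nabla U,\phi)$ at points~$x_0,\dots,x_N$ and returns an estimate~$\hat\theta$ of~$\mu(\phi)$. Each point, and the estimate, is a measurable function of a random seed and the preceding answers. For some constant~$K\geq1$, the estimate satisfies~$\hat\theta\leq K\max_j|\phi(x_j)|$ almost surely. Weighted averages have~$K=1$. Fix such an algorithm, with
\begin{equation}\label{N}
N+1\leq e^{d/8}/(4K).
\end{equation}

Both counterexamples are hidden in one of the cones
\begin{equation*}
C_v=\{x:v\cdot x>|x|/2\},\qquad v\in\mathcal V:=\{\pm d^{-1/2}\}^d.
\end{equation*}

\begin{lemma}\label{hide}
Let~$U_0\in C^1(\R^d)$. For each~$v\in\mathcal V$, let~$\mu_v\propto e^{-U_v}$ be a probability measure with~$U_v\in C^1(\R^d)$, and let~$\phi_v:\R^d\to[0,1]$ be measurable. Suppose that~$\mu_v(\phi_v)\geq1/2$ and that~$(U_v,\nabla U_v,\phi_v)=(U_0,\nabla U_0,0)$ outside~$C_v$. Then for some~$v$, the algorithm applied to~$(U_v,\phi_v)$ satisfies~$\mathbb E\hat\theta\leq\mu_v(\phi_v)-1/4$.
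\end{lemma}
\begin{proof}
Run the algorithm on~$(U_0,0)$, and let~$v$ be uniform on~$\mathcal V$ and independent of this run. Hoeffding's inequality~\cite{Hoe} states that~$\mathbb P(\sum_i\varepsilon_ia_i>t|a|)\leq e^{-t^2/2}$ for independent uniform signs~$\varepsilon_i$, any~$a\in\R^d$ and any~$t>0$. With~$t=\sqrt d/2$, it shows that any fixed point lies in~$C_v$ with probability at most~$e^{-d/8}$. Hence there is a fixed~$v$ for which the run queries~$C_v$ with probability at most~$(N+1)e^{-d/8}\leq1/(4K)$.

Outside this event, induction on the queries shows that the run on~$(U_v,\phi_v)$ with the same seed is identical. It then sees only zeros of~$\phi_v$, so~$\hat\theta\leq0$. Since~$\hat\theta\leq K$ in any case,~$\mathbb E\hat\theta\leq1/4$.
\end{proof}

Two elementary facts are used in both constructions. First, for any unit vector~$v$ and~$\ell>0$,
\begin{equation}\label{cone}
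x\in B_{\ell/2}(\ell v)\quad\Longrightarrow\quad v\cdot x\geq(\sqrt3/2)|x|>0,
\end{equation}
because~$2\ell\,v\cdot x\geq|x|^2+3\ell^2/4\geq\sqrt3\,\ell|x|$.

Second, there is a smooth~$s:\R\to[0,1]$ with~$|s''|\leq5$ that equals~$0$ on a neighbourhood of~$(-\infty,0]$ and~$1$ on a neighbourhood of~$[1,\infty)$. To obtain it, join the two constants over~$[1/20,19/20]$ by two parabolic arcs with second derivatives~$\pm400/81$, and mollify slightly. Since~$s'(0)=s'(1)=0$, it satisfies~$|s'(t)|\leq5\min\{t,1-t\}\leq5/2$ on~$[0,1]$.

\subsection{Strong convexity outside a ball}
\begin{theorem}\label{lower}
Let~$L\geq41m$ and~$\sqrt LR\geq20\sqrt d$, and assume~\eqref{N}. There exist~$U\in C^\infty(\R^d)$ satisfying~\eqref{set} and a smooth, compactly supported~$\phi:\R^d\to[0,1]$ with~$|\nabla\phi|\leq8/R$ such that~$\mathbb E\hat\theta\leq\mu(\phi)-1/4$.
\end{theorem}

\begin{remark}\label{remlow}
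\begin{enumerate}[label=(\roman*)]
\item Theorem~3.3 of~\cite{Chak} concerns~$L=878L_0$,~$m=m_0$ and~$R=7\sqrt{d\ln(L_0/m_0)/L_0}$, where~$L_0>6e^{24/d}m_0$. These values satisfy the assumptions above. The budget allowed there is
\begin{equation*}
N+1<\frac{(\sin(3\pi/8))^{-d}}{5K\sqrt{d+2}},
\end{equation*}
which implies~\eqref{N} since~$\sin(3\pi/8)>0.92>e^{-1/8}$. The bias asserted there is~$(\max|\phi|/8)\vee(R\max|\nabla\phi|/448)$, which is at most~$1/8$ for the present~$\phi$. That theorem therefore follows.
\item If an algorithm returns a sample~$X$, count~$X$ as its last query and take~$\hat\theta=\phi(X)$. The law of~$X$ is then at total variation distance at least~$1/4$ from~$\mu$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let~$a=L/41$ and~$r=R/3$, so that~$a\geq m$ and~$ar^2\geq d$. Define
\begin{equation*}
U_0(x)=\frac a2|x|^2,\qquad\phi_v(x)=s\Big(1-\frac{|x-2rv|}{r}\Big),\qquad U_v=U_0-8ar^2\phi_v.
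\end{equation*}
The function~$\phi_v$ is smooth, with~$|\nabla\phi_v|\leq5/(2r)\leq8/R$. It is supported in~$B_r(2rv)$, which lies in~$B_R$, lies in~$C_v$ by~\eqref{cone}, and does not contain~$0$. With~$\tau=|x-2rv|/r$, the eigenvalues of~$r^2D^2\phi_v(x)$ are~$s''(1-\tau)$ and~$-s'(1-\tau)/\tau$, both at most~$5$ in absolute value. Thus~$|D^2U_v|\leq41a=L$, and~$U_v$ satisfies~\eqref{set}.

Let~$Z_v=\int e^{-U_v}$ and~$Z_0=(2\pi/a)^{d/2}$. At the centre of the bump,~$U_v(2rv)=-6ar^2$. Lemma~\ref{dens} at this point, together with~$41<e^4$ and~$d\leq ar^2$, gives
\begin{equation*}
Z_v\geq e^{6ar^2}41^{-d/2}Z_0\geq e^{4ar^2}Z_0.
\end{equation*}
By Jensen's inequality,
\begin{equation*}
e^{-8ar^2\mu_v(\phi_v)}\leq\mu_v\big(e^{-8ar^2\phi_v}\big)=Z_0/Z_v\leq e^{-4ar^2}.
\end{equation*}
Hence~$\mu_v(\phi_v)\geq1/2$, and Lemma~\ref{hide} applies.
\end{proof}

\subsection{Dissipativity}\label{sec:diss}
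\begin{theorem}\label{diss}
Let~$\alpha>0$ and assume~\eqref{N}. There exist an indicator function~$\phi$ and~$U\in C^1(\R^d)$, with~$\nabla U(0)=0$, with~$x\cdot\nabla U(x)\geq\alpha|x|^2$ for all~$x$, and with a~$769\alpha$-Lipschitz gradient, such that~$\mathbb E\hat\theta\leq\mu(\phi)-1/4$.
\end{theorem}

\begin{remark}
Taking~$\alpha=m_1$ gives~\cite[Theorem~3.6]{Chak}. The Lipschitz constant allowed there is~$686L_1$ with~$L_1\geq16m_1$. The budget there is~$N+1<\gamma^{-d}/(3K\sqrt{d+2})$ with~$\gamma=\sin(2\cos^{-1}((\sqrt3+\sqrt2)/4))>0.97$, which implies~\eqref{N}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{diss}]
Let~$w(t)=s(3t-3/2)$. It vanishes for~$t\leq1/2$, equals~$1$ for~$t\geq5/6$, and satisfies~$|w'|\leq15/2$ and~$|w''|\leq45$. Define~$U_v(0)=0$ and
\begin{equation*}
U_0(x)=\frac{25\alpha}{2}|x|^2,\qquad U_v(x)=U_0(x)-12\alpha|x|^2w\Big(\frac{v\cdot x}{|x|}\Big),\qquad\phi_v=\mathbf 1_{C_v}.
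\end{equation*}
Since~$U_v$ is homogeneous of degree two and smooth away from~$0$, it is~$C^1$, with~$\nabla U_v(0)=0$ and~$x\cdot\nabla U_v=2U_v\geq\alpha|x|^2$. Outside~$C_v$, its value and gradient are those of~$U_0$. For~$x\neq0$, write~$u=x/|x|$,~$t=v\cdot u$ and~$p=v-tu$, so that~$p\perp u$ and~$|p|\leq1$. Then
\begin{equation*}
D^2\big(|x|^2w(t)\big)=2wI_d+w'\big(up^\top+pu^\top-t(I_d-uu^\top)\big)+w''pp^\top
\end{equation*}
has norm at most~$2+15+45=62$. The Lipschitz constant of~$\nabla U_v$ is therefore at most~$(25+12\cdot62)\alpha=769\alpha$.

Let~$Q$ be the cube with centre~$\sqrt{d/\alpha}\,v$, with edges of length~$\alpha^{-1/2}$ parallel to the axes. By~\eqref{cone} with~$\ell=\sqrt{d/\alpha}$ and by~$\sqrt3/2>5/6$, it holds that~$Q\subset C_v$ and~$U_v(x)=\alpha|x|^2/2$ on~$Q$. A standard normal variable lies in~$[1/2,3/2]$ with probability greater than~$1/5$. Consequently,
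\begin{equation*}
\int_{C_v}e^{-U_v}\geq\int_Qe^{-\alpha|x|^2/2}dx\geq5^{-d}\Big(\frac{2\pi}{\alpha}\Big)^{d/2}=\int_{\R^d}e^{-U_0}\geq\int_{\R^d\setminus C_v}e^{-U_v}.
\end{equation*}
Hence~$\mu_v(\phi_v)\geq1/2$, and Lemma~\ref{hide} applies.
\end{proof}

\section{Sampling guarantees for the target distribution}\label{sec:up}
It remains to draw from the envelope. Any sampler for strongly logconcave measures may be used, and the following one is chosen for concreteness.

\begin{prop}[Dalalyan {\cite[Corollary~1]{Dal}}]\label{dal}
Let~$f:\R^d\to\R$ be~$m'$-strongly convex, with~$L'$-Lipschitz gradient and minimizer~$x^*$. Let~$\kappa'=L'/m'$ and~$\delta\in(0,1/2)$. Start the unadjusted Langevin algorithm from~$\mathcal N(x^*,I_d/L')$. For an explicit step size and an explicit number of steps not exceeding
\begin{equation*}
\Big\lceil d(\kappa')^2\delta^{-2}\big(2\ln(1/\delta)+(d/2)\ln\kappa'\big)^2\Big\rceil,
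\end{equation*}
the law of its output is within~$\delta$ in total variation of the probability measure proportional to~$e^{-f}$.
\end{prop}

\begin{theorem}\label{upper}
Assume~\eqref{set} and~\eqref{cond}, and let~$\epsilon\in(0,1)$. Given~$L,m,R$, a sample within~$\epsilon$ of~$\mu$ in total variation can be produced with
\begin{equation*}
O\big(\kappa^2d^3\epsilon^{-2}\ln^5(5\kappa/\epsilon)\big)
\end{equation*}
evaluations of~$\nabla U$, where the implied constant is absolute. Moreover, for any bounded measurable~$\phi$, the average~$\bar\mu(\phi)$ of~$\phi$ over~$\lceil2/\epsilon\rceil$ independent samples of accuracy~$\epsilon/4$ satisfies
\begin{equation*}
\mathbb E\big[(\bar\mu(\phi)-\mu(\phi))^2\big]\leq\epsilon\sup|\phi|^2.
\end{equation*}
In particular,~\ref{I} holds.
\end{theorem}
\begin{proof}
Let~$n=\lceil\ln(2/\epsilon)\rceil$ and~$\delta=\epsilon/(2n)$. By Proposition~\ref{env}, Proposition~\ref{dal} applies to~$V$ with~$\kappa'=5\kappa$ and~$x^*=0$. Since~$\Psi$ is explicit, each step costs one evaluation of~$\nabla U$. Generate independent~$X_1,\dots,X_n$, each within~$\delta$ of~$\nu$; this has the stated cost. Accept each~$X_i$ independently with probability~$e^{-\Psi(X_i)}$. Return the first accepted point, or~$X_n$ if there is none.

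Suppose first that the~$X_i$ have law exactly~$\nu$. An accepted point then has density proportional to~$e^{-\Psi}e^{-V}=e^{-U}$. By~\eqref{acc}, all~$n$ points are rejected with probability at most~$e^{-n}\leq\epsilon/2$, so the output is within~$\epsilon/2$ of~$\mu$. Replacing the exact draws by the approximate ones changes the law of the output by at most~$n\delta=\epsilon/2$. This proves the first claim.

For the second, let~$\sup|\phi|\leq1$. The average has variance at most~$\epsilon/2$ and bias at most~$2\cdot\epsilon/4$ in absolute value. Its mean-square error is therefore at most~$\epsilon/2+\epsilon^2/4\leq\epsilon$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Chak} M.~Chak. On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776, 2024.
\bibitem{Dal} A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. Ser. B}, 79(3):651--676, 2017.
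\bibitem{HZ} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. In \emph{Conference on Learning Theory}, PMLR 291:2786--2787, 2025. Full version arXiv:2502.06200.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{LRG} H.~Lee, A.~Risteski and R.~Ge. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. In \emph{Advances in Neural Information Processing Systems} 31, 2018.
\bibitem{Ma} Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion and M.~I. Jordan. Sampling can be faster than optimization. \emph{Proc. Natl. Acad. Sci. USA}, 116(42):20881--20885, 2019. arXiv:1811.08413.
\bibitem{vN} J.~von Neumann. Various techniques used in connection with random digits. \emph{Nat. Bur. Standards Appl. Math. Ser.}, 12:36--38, 1951.
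\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\end{thebibliography}

\end{document}
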